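# Unit roots and QML inference at the stability boundary for VARMA models with time-dependent coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian quasi-maximum likelihood (QML) estimation at the boundary of stability, for VARMA models whose coefficients are almost periodic or, more generally, uniquely ergodic functions of time. With constant or periodic coefficients, this boundary produces Dickey–Fuller limits. We show that in general it need not. What produces them is a pair of integrable solutions of two homogeneous Lyapunov equations, which we call a unit root. For non-explosive models with one critical mode we prove a dichotomy, with only two moments required of the innovations. Without a unit root, the estimator is asymptotically mixed normal, and the usual $t$ and likelihood ratio tests are valid uniformly up to and on the boundary. With a unit root, the likelihood ratio has an explicit limit of Dickey–Fuller type. For analytic coefficients with one Diophantine frequency, a unit root is equivalent to a dominated splitting. Three examples are treated. In particular, the sinusoidal autoregression has no unit root problem at any irrational period.

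Running title: Unit roots in tdVARMA models

## 1 Introduction

Estimation in ARMA models with deterministic time-dependent coefficients has been studied by Kwoun & Yajima (1986), Bibi & Francq (2003) and Azrak & Mélard (2006), among others. The vector (tdVARMA) case is due to Alj, Ley & Mélard (2015); see also Alj et al. (2017, 2025) and, for locally stationary processes, Dahlhaus (2000). These results dispense with stationarity but keep stability: the effect of an innovation must die out, and the information per observation must converge to a constant. They then justify the usual standard errors and tests. With constant coefficients, those tests fail at the edge of the stability region. We ask what happens at that edge when the coefficients depend on time.

The basic example of this literature is
$$x_t=\theta\sin\{2\pi(\omega+t\alpha)\}\,x_{t-1}+\epsilon_t,\qquad\alpha\text{ irrational}.\tag{1.1}$$
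Its stability boundary is $|\theta|=2$. Its impulse responses are products of sines, the difficulty that led Alj, Ley & Mélard (2015, Appendix B) to assume integer periods. At $\theta=2$ these products fluctuate according to the continued fraction of $\alpha$. The observed information can remain random, and for most $\alpha$ the estimator converges faster than any power of $n$, in a sense made precise in Section 4.1. We prove that the $t$-ratio is nevertheless asymptotically standard normal, for every irrational $\alpha$ and every $\omega$.

This is a case of a general result. A zero Lyapunov exponent does not by itself invalidate standard inference. Definition 3.1 gives the notion of unit root that does, and Theorem 3.1 gives the limit theory with and without it.

Three other lines of work deal with unstable models.

- Classical unit root theory (Dickey & Fuller, 1979; Chan & Wei, 1988) was extended to periodic autoregressions by Boswijk & Franses (1996), the closest predecessor of this paper. It relies on an integer period. The mixture that we obtain under a unit root has the form found by Hansen (1995) for regressions with covariates.
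- Bykhovskaya & Phillips (2018) and Andrews & Li (2024) treat scalar coefficients that vary slowly and may come close to one. The limits are then functionals of Ornstein–Uhlenbeck type processes. Our coefficients oscillate on the time scale of the observations.
- Standard inference is known to survive instability in Gaussian explosive autoregressions (Anderson, 1959) and mildly explosive ones (Phillips & Magdalinos, 2007). It also survives with random coefficients (Aue & Horváth, 2011), where the conditional variance normalizes the regressor. Neither mechanism is present in (1.1) at $\theta=2$.

We borrow several tools. Theorem 2.1 combines the invariance principle of Rotar' (1979) with an integration by parts in the manner of Nourdin & Nualart (2010). From the theory of quasi-periodic cocycles we use theorems of Avila, Jitomirskaya & Sadel (2014) and Avila, Jitomirskaya & Marx (2017), and the device of a square-integrable change of frame (see Avila & Krikorian, 2015). The main new step is Lemma A.3. It shows that, without a unit root, the dates at which shocks have large effects separate from the dates at which those effects are observed.

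Section 2 gives a criterion for mixed normality that involves no stability condition. Section 3 defines unit roots and states the main theorems, and Section 4 contains the examples. The proofs are in Appendix A, and the assumptions are verified for the examples in Appendix B.

## 2 Mixed normality in a general multivariate linear model

### 2.1 Some preliminaries

Throughout, $\epsilon_1,\epsilon_2,\dots$ are i.i.d. in $\mathbb R^r$ with mean zero and covariance $I_r$, and $\epsilon\in\mathbb R^{nr}$ stacks the first $n$ of them. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ and $\kappa\in(0,1)$ do not depend on $n$.

A matrix $K$ with blocks $K_{ts}$, $1\le s,t\le n$, is *strictly lower triangular* if $K_{ts}=0$ for $s\ge t$. The largest influence of a single date is
$$\iota(K)=\max_t\sum_s\big(\|K_{ts}\|_F^2+\|K_{st}\|_F^2\big).$$
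We often use $\|KK'\|_F\le\|K\|\,\|K'\|_F$ and
$$E|K\epsilon|^2=\|K\|_F^2,\qquad E(\epsilon^TK\epsilon)^2\le2\|K\|_F^2\quad\text{if all }K_{tt}=0.\tag{2.1}$$

### 2.2 A general limit theorem

In a causal linear model, the normalized derivatives of the residuals have the form $-K_1\epsilon,\dots,-K_m\epsilon$. The $K_i$ are deterministic, strictly lower triangular, and depend on $n$. The score and the observed information are
$$\Delta_n=(\epsilon^TK_i\epsilon)_{i\le m},\qquad J_n=(\epsilon^TK_i^TK_j\epsilon)_{i,j\le m}.$$
We assume, for all $i,j$:

$\mathbf H_{2.1}$: $\|K_i\|_F=O(1)$.

$\mathbf H_{2.2}$: either the innovations are Gaussian, or $\iota(K_i)\to0$.

$\mathbf H_{2.3}$: $\|K_iK_j\|_F\to0$.

**Theorem 2.1.** *Under $\mathbf H_{2.1}$–$\mathbf H_{2.3}$, the sequence $(\Delta_n,J_n)$ is tight. Each of its limit points in law has the form $(J^{1/2}\xi,J)$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $J$.*

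**Remark 2.1.** In stable models $\|K_i\|\to0$, and $\mathbf H_{2.3}$ is immediate. For the random walk, $K_{ts}=n^{-1}1_{s<t}$ and $\mathbf H_{2.3}$ fails. We shall use the theorem when $\|K_i\|$ need not tend to zero.

## 3 VARMA models with time-dependent coefficients

### 3.1 Model and notations

Let $T$ be a homeomorphism of a compact metric space $\Omega$ with exactly one invariant probability measure $\mu$. Every almost periodic sequence has the form $f(T^t\omega)$ for such a system and a continuous $f$. We call $\omega$ the phase. The model is
$$x_t=\sum_{i=1}^pA_{ti}(\theta)x_{t-i}+g_t\epsilon_t+\sum_{j=1}^qB_{tj}(\theta)g_{t-j}\epsilon_{t-j},\qquad1\le t\le n,\tag{3.1}$$
with $x_t=\epsilon_t=0$ for $t\le0$. The $r\times r$ matrices $A_{ti}$, $B_{tj}$ and $g_t$ are known continuous functions of $T^t\omega$. The first two are affine in $\theta\in\mathbb R^m$, and $g_t$ is invertible. A sinusoid with unknown amplitude and phase shift is affine in its sine and cosine coefficients.

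In stacked form, (3.1) reads $\mathcal A(\theta)x=\mathcal B(\theta)\epsilon$, with banded lower triangular matrices. Write
$$\mathcal A(\theta+\delta)=\mathcal A(\theta)-F_\delta,\qquad\mathcal B(\theta+\delta)=\mathcal B(\theta)+\tilde F_\delta,$$
$$G=\mathcal A^{-1},\qquad N_n=\|G\|_F,\qquad\Psi_\delta=\mathcal B^{-1}(F_\delta G\mathcal B+\tilde F_\delta).$$
A subscript $i$ in place of $\delta$ denotes the $i$th coordinate direction.

The residuals are $e(\theta)=\mathcal B(\theta)^{-1}\mathcal A(\theta)x$. The QML estimator $\hat\theta_n$ is a global minimizer of $Q_n(\theta)=|e(\theta)|^2$ over a compact set $\Theta$.

To obtain uniform statements, we generate the data at a phase $\omega_n$ and a parameter $\theta_n\to\theta^0$, where $\theta^0$ is interior to $\Theta$. Matrices without an argument are evaluated at $(\theta_n,\omega_n)$. Put
$$LR_n=Q_n(\theta_n)-Q_n(\hat\theta_n),\qquad\hat I_n=\big(\partial_ie(\hat\theta_n)^T\partial_je(\hat\theta_n)\big)_{i,j}.$$

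### 3.2 Lyapunov exponents and unit roots

Let $\Gamma_t=\Gamma(T^t\omega)$ be the companion matrix of the autoregressive part, of order $d=rp$. Let $\Phi_{t,s}=\Gamma_t\cdots\Gamma_{s+1}$, with $\Phi_{t,t}=I_d$. The first two Lyapunov exponents are given by
$$\lambda_1=\lim_k\frac1k\int\log\|\Phi_{k,0}\|\,d\mu,\qquad\lambda_1+\lambda_2=\lim_k\frac1k\int\log\|{\wedge^2}\Phi_{k,0}\|\,d\mu,$$
with $\lambda_2=-\infty$ if $d=1$ or $\lambda_1=-\infty$. The stability boundary is $\lambda_1=0$. The noise-free equation and its adjoint are
$$y_t=\Gamma_ty_{t-1},\qquad z_{t-1}=\Gamma_t^Tz_t.\tag{3.2}$$

**Definition 3.1.** The model has a *unit root* if there are $\mu$-integrable functions $Y,Z$ on $\Omega$, with positive semidefinite $d\times d$ values, such that almost everywhere
$$Y=\Gamma\,(Y\circ T^{-1})\,\Gamma^T,\qquad Z\circ T^{-1}=\Gamma^TZ\,\Gamma,\qquad\operatorname{tr}(YZ)\ne0.$$

The two equations make $\operatorname{tr}(YZ)$ invariant, hence constant, and we normalize it to $1$. A constant $\Gamma$ with a simple eigenvalue of modulus one has a unit root, built from its right and left eigenvectors.

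### 3.3 An illustration: tdAR(1)

Let $x_t=a(T^t\omega)x_{t-1}+\epsilon_t$ be scalar. Then $\lambda_1=\int\log|a|\,d\mu$, and a unit root means that
$$|a|=\frac f{f\circ T^{-1}}\quad\text{for some }f>0\text{ with }f,\ 1/f\in L^2(\mu).\tag{3.3}$$
For periodic coefficients, this is equivalent to $\lambda_1=0$. In general it is much stronger, because by the Cauchy–Schwarz inequality it implies
$$\int|a|^{-1}d\mu<\infty.\tag{3.4}$$
Hence, for rotations, a Lipschitz coefficient has no unit root if it vanishes somewhere on the circle, or if it changes sign on a torus of any dimension.

### 3.4 QML estimation: asymptotic results

We use the following assumptions.

$\mathbf H_{3.1}$ (invertibility): $\|(\mathcal B(\theta)^{-1})_{ts}\|\le C\kappa^{t-s}$ for all $\theta\in\Theta$ and all $\omega$.

$\mathbf H_{3.2}$ (identifiability): at $\theta^0$, for each $\delta\ne0$, some block $(\Psi_\delta)_{k+1,1}$ is nonzero on a set of phases of positive measure.

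$\mathbf H_{3.3}$ (rates): there is $m_1\in\{0,\dots,m\}$ such that, for all $\theta$ near $\theta^0$ and all $\omega$ and $n$,

- (i) $|y|\le C(|\mathcal Ay|+|F_\delta y|)$ for all $y\in\mathbb R^{nr}$ and all unit vectors $\delta\in\mathbb R^{m_1}\times\{0\}$;
- (ii) $\|F_iG\|\le C$ for $i>m_1$.

$\mathbf H_{3.4}$ (no explosion): at $\theta^0$, for every $\omega$, (3.2) has no square-summable solution $(y_t)_{t\le0}$ with $y_0\ne0$, and no square-summable solution $(z_t)_{t\ge0}$ with $z_0\ne0$.

$\mathbf H_{3.5}$ (at most one critical mode): at $\theta^0$, $\lambda_1\le0$ and $\lambda_2<0$.

For a pure autoregression, $\mathbf H_{3.2}$ is linear independence of the coefficient functions. Assumption $\mathbf H_{3.3}$ is the familiar separation of parameters in cointegrated models. The first $m_1$ parameters, which we call *fast*, multiply persistent regressors. The others, which we call *slow*, do not. Moving average parameters are slow. Put
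$$D_n=\operatorname{diag}(N_nI_{m_1},\sqrt n\,I_{m-m_1}).$$

**Theorem 3.1.** *Suppose that $\mathbf H_{3.1}$–$\mathbf H_{3.3}$ and $\mathbf H_{3.5}$ hold.*

*(a) Suppose that there is no unit root at $\theta^0$ and that $\mathbf H_{3.4}$ holds. Then, for all sequences $\theta_n\to\theta^0$ and $\omega_n\in\Omega$, the pair*
$$\big(D_n(\hat\theta_n-\theta_n),\ D_n^{-1}\hat I_nD_n^{-1}\big)$$
*is tight. Each limit point has the form $(J^{-1/2}\xi,J)$, where $J$ is a.s. positive definite and $\xi\sim\mathcal N(0,I_m)$ is independent of $J$. Moreover, for every $v\ne0$,*
$$\frac{v^T(\hat\theta_n-\theta_n)}{(v^T\hat I_n^{-1}v)^{1/2}}\xrightarrow{L}\mathcal N(0,1),\qquad LR_n\xrightarrow{L}\chi_m^2.$$

*(b) Suppose that there is a unit root $(Y,Z)$ at $\theta^0$, and let $\theta_n=\theta^0$. Then, for $\mu$-almost every fixed phase, $N_n\asymp n$ and*
$$LR_n\xrightarrow{L}\big(\rho\tau+\sqrt{1-\rho^2}\,\xi_1\big)^2+\chi^2_{m-1},\qquad\tau=\frac{\int_0^1W\,dW}{(\int_0^1W^2)^{1/2}}.\tag{3.5}$$
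*Here the standard Brownian motion $W$, the standard normal $\xi_1$ and the chi-squared variable are independent. The constant $\rho\in[0,1]$ is given by (A.9). It is positive if and only if*
$$\ell_i=\int\operatorname{tr}\{\partial_i\Gamma\,(Y\circ T^{-1})\,\Gamma^TZ\}\,d\mu$$
*is nonzero for some $i\le m_1$.*

The law (3.5) has mean $m+\rho^2(E\tau^2-1)$, and $E\tau^2\approx1.14$ (Nabeya, 1999). So it differs from $\chi^2_m$ whenever $\rho>0$. Since the sequences in (a) are arbitrary, convergence there is uniform in the phase and on compact sets of parameters that satisfy the hypotheses.

For a parameter that scales the whole autoregressive matrix, no condition on the Lyapunov exponents is needed.

**Theorem 3.2.** *Let $x_t=\theta A(T^t\omega)x_{t-1}+g_t\epsilon_t$ in any dimension, with $\theta\in\mathbb R$ and $\int\|A\|\,d\mu>0$. Suppose that there is no unit root at $\theta^0$. If the innovations are Gaussian, or if $\mathbf H_{3.4}$ holds, then the conclusions of Theorem 3.1(a) hold.*

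The next theorem makes Definition 3.1 checkable. For $d\ge2$, call $\Gamma$ *dominated* if it has a continuous invariant splitting into a line and a complement, such that some iterate stretches each unit vector of the line more than each unit vector of the complement. For $d=1$, call it dominated if it has no zero.

**Theorem 3.3.** *Let $T\omega=\omega+\alpha$ on $\mathbb R/\mathbb Z$, with $\alpha$ irrational. Let $\Gamma$ be real analytic with $\lambda_1=0>\lambda_2$. If there is a unit root, then $\Gamma$ is dominated. The converse holds when $\alpha$ is Diophantine.*

**Remark 3.1.** If $\lambda_1<0$, then $\|\Phi_{t,s}\|\le C\kappa^{t-s}$, so $\mathbf H_{3.3}$–$\mathbf H_{3.5}$ hold and there is no unit root. If $\lambda_1=0$ and $m_1\ge1$ in Theorem 3.1(a), there are phases and sample sizes along which $J$ is random (Appendix A.4). The estimator is then not asymptotically normal, so the theorem cannot be obtained from a theory with a constant information matrix.

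**Remark 3.2.** If $\epsilon_t$ has an unknown positive definite covariance, the results remain true when the residuals are weighted by the inverse of a consistent estimate. The residual covariance of a preliminary unweighted fit is such an estimate (Appendix A.2).

**Remark 3.3.** We do not treat parameters in $g_t$, and we treat several critical modes only in Theorem 3.2. We do not know whether $\mathbf H_{3.4}$ is automatic in the setting of Theorem 3.3. Appendix B proves it for scalar and triangular coefficients.

## 4 Some examples

### 4.1 Example 1: the Kwoun & Yajima (1986) model with a constant term

Let $\alpha$ be irrational, and take
$$a(\omega)=\theta_1+\theta_2\cos2\pi\omega+\theta_3\sin2\pi\omega,\qquad R=(\theta_2^2+\theta_3^2)^{1/2}.$$
The stability boundary has two parts.

- On the cylinder $R=2$, $|\theta_1|\le2$, Theorem 3.1(a) applies. Thus $LR_n\to\chi^2_3$ for every irrational $\alpha$ and every phase.
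- On the caps $|\theta_1|=1+R^2/4$, $R<2$, with $\alpha$ Diophantine, Theorem 3.1(b) applies with $\rho>0$.

The model of Kwoun & Yajima omits $\theta_1$. In it, standard inference is uniformly valid on the whole closed stability region $R\le2$. In (1.1) with Gaussian innovations, Theorem 3.2 gives uniform validity on every bounded set of amplitudes, whether stable, critical or explosive.

The rate at the boundary is far from standard. For (1.1) with $\theta=2$ and $\omega=0$, the estimation error is of exact order $1/N_n$, and
$$\frac{\log N_n}{\log n\,\log\log n}\longrightarrow\frac{24}{\pi^2}\int_0^{5/6}\log(2\sin\pi u)\,du\approx0.393\tag{4.1}$$
in Lebesgue measure with respect to $\alpha\in[0,1]$.

### 4.2 Example 2: a bivariate tdVAR(1)

Alj, Ley & Mélard (2015) simulate the model
$$\Gamma_t=\begin{pmatrix}\theta_1\sin at&\theta_2\\0&\theta_3\sin bt\end{pmatrix},\qquad a=\frac{2\pi}{\sqrt{2499}},\quad b=\frac{2\pi}{\sqrt{2399}}.$$
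They verify their assumptions for integer periods and amplitudes below one. Theorem 3.1(a) applies with the irrational periods above whenever
$$\theta_2\ne0,\qquad\max(|\theta_1|,|\theta_3|)\le2,\qquad\min(|\theta_1|,|\theta_3|)<2.$$
For $\theta_2\neq0$, this is the closed square of stable amplitudes without its four corners.

### 4.3 Example 3: a Cantor set of standard limits

Let $\alpha$ be Diophantine, let the innovations be Gaussian, and take
$$x_t=\theta A(\omega+t\alpha)x_{t-1}+\epsilon_t,\qquad A(\omega)=\begin{pmatrix}c-2b\cos2\pi\omega&-1\\1&0\end{pmatrix},\quad b>1.$$
Let $\theta^0>0$ be the value at which $\lambda_1=0$. For almost every phase, $LR_n\to\chi^2_1$ if and only if $c$ belongs to the spectrum of the almost Mathieu operator with coupling $b$ and frequency $\alpha$. That spectrum is a Cantor set (Avila & Jitomirskaya, 2009). Outside it, the limit is (3.5) with $\rho>0$.

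## Appendix A Proof of theorems

### A.1 Proof of Theorem 2.1

We use the weighted law of large numbers, which follows by truncation: if $\sum_s\|W_s\|=O(1)$ and $\max_s\|W_s\|\to0$, then
$$\sum_s(\epsilon_s^TW_s\epsilon_s-\operatorname{tr}W_s)=o_P(1).\tag{A.1}$$

**Lemma A.1.** *Under $\mathbf H_{2.1}$ and $\mathbf H_{2.2}$, $(\Delta_n,J_n)$ is tight. Along any subsequence, it has the same limit points as with Gaussian innovations. For $J_n$ alone, triangularity is not needed.*

*Proof.* Tightness follows from (2.1). Suppose that $\iota(K_i)\to0$. By (A.1), the contribution of the diagonal blocks of $K_i^TK_j$ may be replaced by its mean. What remains is a vector of forms $\epsilon^TM\epsilon$ with zero diagonal blocks, $\|M\|_F=O(1)$ and $\iota(M)\to0$. Here we use
$$\iota(K_i^TK_j)\le\|K_i\|^2\iota(K_j)+\|K_j\|^2\iota(K_i).$$

Replace the $\epsilon_s$ by independent standard Gaussian vectors $\epsilon_s'$, one at a time. At step $s$ the vector of forms equals $U+V\epsilon_s$, with $(U,V)$ independent of $(\epsilon_s,\epsilon'_s)$. The numbers $v_s=E\|V\|_F^2$ satisfy $\sum v_s=O(1)$ and $\max v_s\to0$.

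Take a test function with three bounded derivatives. Since the first two moments agree, step $s$ changes its expectation by at most $CE\min(X_s^2,X_s^3)$, where $X_s=\|V\|_F(|\epsilon_s|+|\epsilon_s'|)$. The entries of $V$ are linear forms in the innovations. Splitting each innovation into a bounded centred part and a part of small variance shows that the variables $X_s^2/v_s$ are uniformly integrable. The total change is therefore $o(1)\sum v_s$. ∎

We may now assume that $\epsilon$ is Gaussian and that $(\Delta_n,J_n)\to(\Delta,J)$ in law. Fix $u\in\mathbb R^m$ and put $K=\sum u_iK_i$. Since $\operatorname{tr}K=0$, integration by parts gives
$$E[(u^T\Delta_n)f(\epsilon)]=E[(K\epsilon)^T\nabla f(\epsilon)].$$
Also,
$$(K\epsilon)^T\nabla(u^T\Delta_n)-u^TJ_nu=\epsilon^TK^2\epsilon,$$
$$(K\epsilon)^T\nabla(J_n)_{ij}=(K_iK\epsilon)^TK_j\epsilon+(K_jK\epsilon)^TK_i\epsilon.$$
Both right-hand sides tend to zero in $L^1$, by (2.1) and $\mathbf H_{2.3}$.

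Take $f=e^{\mathrm isu^T\Delta_n}\varphi(J_n)$, with $s$ real and $\varphi$ smooth and compactly supported. As $\Delta_n$ is bounded in $L^2$, we may pass to the limit:
$$E[(u^T\Delta-\mathrm is\,u^TJu)\,e^{\mathrm isu^T\Delta}\varphi(J)]=0.$$
Apply this with $\varphi(J)e^{s^2u^TJu/2}$ in place of $\varphi(J)$. It shows that $E[e^{\mathrm isu^T\Delta+s^2u^TJu/2}\varphi(J)]$ is constant in $s$. Hence $E(e^{\mathrm iu^T\Delta}\mid J)=e^{-u^TJu/2}$. ∎

### A.2 Expansion of the quasi-likelihood

From now on $K_i=\Psi_i/(D_n)_{ii}$. We have $N_n\ge\sqrt n$, and $\mathbf H_{3.1}$ and $\mathbf H_{3.3}$(ii) give, in operator norm,
$$K_i=N_n^{-1}\mathcal B^{-1}F_iG\mathcal B+O(N_n^{-1})\quad(i\le m_1),\qquad K_i=O(n^{-1/2})\quad(i>m_1).\tag{A.2}$$

**Lemma A.2.** *Assume $\mathbf H_{3.1}$–$\mathbf H_{3.3}$, and that either the innovations are Gaussian or $\iota(G)=o(N_n^2)$. Then $\mathbf H_{2.1}$ and $\mathbf H_{2.2}$ hold, and $J_n^{-1}=O_P(1)$. Up to terms $o_P(1)$,*
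$$D_n(\hat\theta_n-\theta_n)=J_n^{-1}\Delta_n,\qquad LR_n=\Delta_n^TJ_n^{-1}\Delta_n,\qquad D_n^{-1}\hat I_nD_n^{-1}=J_n.$$

*Proof.* Multiplication by a matrix with geometrically decaying blocks increases $\iota$ by at most a constant factor, and $\iota(K)\le2r\|K\|^2$. So (A.2) gives $\mathbf H_{2.1}$ and $\mathbf H_{2.2}$.

*Non-degeneracy.* For $h\in\mathbb R^m$, put $\delta=D_n^{-1}h$ and $K_h=\sum h_iK_i=\Psi_\delta$. The block $(\Psi_\delta)_{s+k,s}$ is a continuous function of $(T^s\omega,\theta)$ and is linear in $\delta$. By $\mathbf H_{3.2}$ and unique ergodicity, there is a fixed $k$ such that the part $K_h^\flat$ of $K_h$ with $t-s\le k$ satisfies
$$\|K_h^\flat\|_F^2\ge cn|\delta|^2$$
for large $n$. Moreover $\|K_i^\flat\|=O(n^{-1/2})$.

The matrices $(K_i^\flat)^T(K_j-K_j^\flat)$ and $(K_i^\flat)^TK_j^\flat$ have Frobenius norm $O(n^{-1/2})$. The diagonal blocks of the first vanish, and those of the second are $O(1/n)$. By (2.1) and (A.1), uniformly in $|h|=1$,
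$$|K_h\epsilon|^2\ge|K_h^\flat\epsilon|^2+2(K_h^\flat\epsilon)^T(K_h-K_h^\flat)\epsilon\ge cn|\delta|^2-o_P(1).$$

Let $\delta'$ be the fast part of $\delta$. We have $\mathcal BK_h\epsilon=F_\delta x+\tilde F_\delta\epsilon$. So $\mathbf H_{3.3}$, applied with $y=x$, gives
$$|\delta'||x|\le C(|K_h\epsilon|+|\delta||\epsilon|).$$
Since $|\epsilon|^2/n\to r$ and $1=|h|\le N_n|\delta'|+\sqrt n|\delta|$, the last two displays yield
$$\min_{|h|=1}|K_h\epsilon|\ge c\min(1,|x|/N_n)-o_P(1).$$

Now $x=G\mathcal B\epsilon$ and $\|G\mathcal B\|_F\asymp N_n$. For Gaussian innovations and any matrix $M$,
$$Ee^{-u|M\epsilon|^2}\le(1+2u\|M\|_F^2)^{-1/2},\qquad u>0.$$
So no limit point of $|x|^2/N_n^2$ has an atom at zero. By Lemma A.1, the same holds in the non-Gaussian case. Thus $J_n^{-1}=O_P(1)$.

*Expansion.* Let $\theta=\theta_n+D_n^{-1}h$ and $R(\theta)=\mathcal B(\theta)^{-1}\mathcal B$. Because the coefficients are affine, $e(\theta)=\epsilon-R(\theta)K_h\epsilon$ exactly. Hence
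$$Q_n(\theta)-Q_n(\theta_n)=|R(\theta)K_h\epsilon|^2-2\sum_ih_i\phi_i(\theta),\qquad\phi_i(\theta)=\epsilon^TR(\theta)K_i\epsilon.\tag{A.3}$$
By $\mathbf H_{3.1}$ and a Neumann series, $R$ and each of its derivatives are lower triangular and uniformly bounded on a fixed neighbourhood of $\Theta$. By (2.1), $\phi_i$ and each of its derivatives have bounded second moments there. Sobolev's inequality gives $\sup_\Theta(|\phi_i|+|\nabla\phi_i|)=O_P(1)$.

The first term of (A.3) is at least $c\,h^TJ_nh$, so the global minimizer has $h=O_P(1)$. Uniformly on bounded sets of $h$, (A.3) equals $h^TJ_nh-2h^T\Delta_n+o_P(1)$. This proves the first two expansions. The third follows from
$$\partial_ie(\theta)=-R(\theta)\big[\Psi_i\epsilon+\mathcal B^{-1}\tilde F_i\{e(\theta)-\epsilon\}\big],$$
since $|e(\hat\theta_n)-\epsilon|=O_P(1)$ and $\|R(\hat\theta_n)-I\|=o_P(1)$. ∎

For Remark 3.2, absorb the true covariance into $g_t$ and weight each residual by an $r\times r$ matrix $M$. Then $\phi_i$ becomes a linear combination of $r^2$ forms of the same kind, whose coefficients are the entries of $M$. If $M\to I_r$ in probability, the expansion is unchanged. If $M$ is fixed and positive definite, we still get $|e(\hat\theta_n)-\epsilon|=O_P(1)$, so the residual covariance is consistent.

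### A.3 Approximate solutions of the noise-free equations

Under $\mathbf H_{3.5}$, the uniform subadditive ergodic theorem for uniquely ergodic systems (Furman, 1997) gives, at $\theta^0$ and for all phases,
$$\|{\wedge^2}\Phi_{t,s}\|\le C\kappa^{t-s}.\tag{A.4}$$
The elementary bound $|(z^Tu)v-(z^Tv)u|\le|z||u\wedge v|$, applied to $u=\Phi y$ and $v=\Phi w$, gives for any matrix $\Phi$
$$\|(z^T\Phi y)\Phi-(\Phi y)(\Phi^Tz)^T\|\le\|{\wedge^2}\Phi\|\,|y||z|.\tag{A.5}$$
Let $L$ be the lag operator on $\mathbb R^{nd}$, so that $(\Gamma Ly)_t=\Gamma_ty_{t-1}$ with $y_0=0$.

**Lemma A.3.** *Along a sequence of values of $n$, let $y,z\in\mathbb R^{nd}$ be unit vectors with $|(I-\Gamma L)y|\to0$ and $|(I-\Gamma L)^Tz|\to0$.*

*(i) Under $\mathbf H_{3.4}$, $\max_t(|y_t|+|z_t|)\to0$.*

*(ii) If there is no unit root at $\theta^0$, then $\sum_t|z_t^Ty_t|\to0$.*

*(iii) Under both conditions and $\mathbf H_{3.5}$, $\sum_t|z_t||y_{t-1}|\to0$.*

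*Proof.* As $\theta_n\to\theta^0$, we may evaluate $\Gamma$ at $\theta^0$. Extend $y$ and $z$ by zero to $\mathbb Z$, and put
$$y_t'=y_t-\Gamma_ty_{t-1},\qquad z_t'=z_t-\Gamma_{t+1}^Tz_{t+1}.$$
Then $\sum_{t\le n}|y'_t|^2\to0$ and $\sum_{t\ge1}|z'_t|^2\to0$.

(i) For every $M$ there is $k_M$ such that, for all phases, all $t$ and all sequences $y$,
$$M|y_t|^2\le\sum_{j=0}^{k_M}|y_{t-j}|^2+k_M\sum_{j=0}^{k_M-1}|y'_{t-j}|^2.\tag{A.6}$$
Otherwise, for each $k$ there would be a phase and a sequence with $|y_0|=1$, $\sum_{j=0}^k|y_{-j}|^2<M$ and $\sum_{j=0}^{k-1}|y'_{-j}|^2<M/k$. Since $\Omega$ is compact, a diagonal limit would contradict $\mathbf H_{3.4}$.

By (A.6), $\limsup\max_t|y_t|^2\le1/M$ for every $M$. The argument for $z$ is the same with time reversed.

(ii) Put $c_t=z_t^Ty_t$. Then
$$c_t-c_{t-1}=z_t^Ty'_t-(z'_{t-1})^Ty_{t-1}.\tag{A.7}$$
Since $c_0=0$, this gives $\max|c_t|\to0$. Choose $l_n\to\infty$ with $l_n\max|c_t|\to0$. For $1\le t\le n$, multiply $y_t$ and $z_t$ by $\min\{1,t/l_n,(n+1-t)/l_n\}$.

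This changes $\sum|c_t|$ by $o(1)$. The new sequences have norm at most one, and their errors $y',z'$ tend to zero in $\ell^2(\mathbb Z)$. By (A.7), $\sum_{t\in\mathbb Z}|c_t-c_{t-1}|\to0$.

Let $w_t\in\mathbb R^{2d}$ stack $y_t$ and $\pm z_t$, the sign being that of $c_t$. Pass to a subsequence along which the matrix measures $\sum_tw_tw_t^T\delta_{T^t\omega_n}$ converge weakly. The limit is positive semidefinite, say
$$\begin{pmatrix}\mathcal Y&\mathcal X\\\mathcal X^T&\mathcal Z\end{pmatrix}.$$
Testing against continuous functions shows that
$$\mathcal Y=\Gamma(T_*\mathcal Y)\Gamma^T,\qquad T_*\mathcal Z=\Gamma^T\mathcal Z\,\Gamma,$$
and that $\operatorname{tr}\mathcal X=\lim\sum|c_t|\delta_{T^t\omega_n}$ is invariant. By unique ergodicity, $\operatorname{tr}\mathcal X=c_*\mu$, where $c_*=\lim\sum|c_t|$.

Let $Y,X,Z$ be the densities of the absolutely continuous parts with respect to $\mu$. Both $T_*$ and multiplication by $\Gamma$ respect the Lebesgue decomposition. So $Y$ and $Z$ are integrable solutions of the two equations in Definition 3.1. There is no unit root, so $\operatorname{tr}(YZ)=0$, that is, $Z^{1/2}Y^{1/2}=0$.

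The block matrix of densities is positive semidefinite, so $X=Y^{1/2}VZ^{1/2}$ for some $V$. Therefore $c_*=\operatorname{tr}X=0$.

(iii) We return to the original $y$ and $z$. By (i), $y'$ and $z'$ tend to zero in $\ell^2(\mathbb Z)$.

Fix $k\ge1$ and apply (A.5) to $\Phi=\Phi_{t+k-1,t}$, $y_t$ and $z_{t+k-1}$. Up to errors that tend to zero in $\ell^2$, we have $\Phi y_t=y_{t+k-1}$ and $\Phi^Tz_{t+k-1}=z_t$, and also $|y_t|\le C|y_{t-1}|$ and $|z_{t+k-1}|\le C|z_{t+k}|$. By (ii) and (A.4),
$$|y_{t+k-1}||z_t|\le C_0\kappa^k|y_{t-1}||z_{t+k}|+\varrho_t,\qquad\sum_t|\varrho_t|\to0,$$
where $C_0$ does not depend on $k$.

Fix $\eta\in(0,1)$. Put $b_t=|y_{t-1}|$ if $\eta|z_t|\le|y_{t-1}|\le|z_t|/\eta$, and $b_t=0$ otherwise. Then
$$\sum_t|z_t||y_{t-1}|\le|b|+2\eta,$$
so it suffices to prove that $|b|\to0$. The previous inequality gives $(\eta-C_0\kappa^k/\eta)b_tb_{t+k}\le|\varrho_t|$. Hence there is $k_0=k_0(\eta)$ such that
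$$\sum_tb_tb_{t+k}\to0\quad\text{for each }k\ge k_0.$$

Given $M$, take $k_M\ge k_0$ in (A.6). Let $\mathcal S$ be the set of $t$ such that $b_t>b_{t+j}$ whenever $k_0\le|j|\le k_M$. For $t\notin\mathcal S$ we have $b_t^2\le\sum_{k_0\le|j|\le k_M}b_tb_{t+j}$. Thus $\sum_{t\notin\mathcal S}b_t^2\to0$.

Two points of $\mathcal S$ within distance $k_M$ must be at distance less than $k_0$. So any $k_M+1$ consecutive integers contain at most $k_0$ points of $\mathcal S$. Summing (A.6) at the dates $t-1$, $t\in\mathcal S$, gives
$$M\sum_{t\in\mathcal S}b_t^2\le k_0+o(1).$$
Since $k_0$ does not depend on $M$, we conclude that $|b|\to0$. ∎

### A.4 Proof of Theorem 3.1(a) and of Theorem 3.2

Let $\mathcal G=(I-\Gamma L)^{-1}$, whose blocks are $\Phi_{t,s}1_{s\le t}$. Let $P=(I_r,0,\dots,0)^T$ act at each date. The companion structure gives
$$G=P^T\mathcal GP,\qquad F_iG=P^T(\partial_i\Gamma)L\,\mathcal GP,\qquad GF_iG=P^T\mathcal G(\partial_i\Gamma)L\,\mathcal GP.$$
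Conversely, eliminating the lagged components of the state gives $\mathcal G=V_1GV_2+V_3$, with $\|V_j\|\le C$. Thus $\|\mathcal G\|_F\asymp N_n$ and $\|\mathcal G\|\asymp\|G\|$.

Take a singular value decomposition
$$\mathcal G/\|\mathcal G\|_F=\sum_j\sigma_j\,y^j(z^j)^T,\qquad\sum_j\sigma_j^2=1.$$
Fix $\eta>0$, and call $j$ large if $\sigma_j>\eta$. For large $j$,
$$|(I-\Gamma L)y^j|=|(I-\Gamma L)^Tz^j|=(\sigma_j\|\mathcal G\|_F)^{-1}\le(\eta\sqrt n)^{-1}.$$
So Lemma A.3 applies to any choice of pairs $(y^l,z^j)$ with large indices. The remaining terms of the decomposition sum to a matrix of operator norm at most $\eta$. Taking maxima over large indices, we get for any matrix $X$
$$\frac{\iota(\mathcal G)}{\|\mathcal G\|_F^2}\le2d\eta^2+\max_{j,t}\big(|y^j_t|^2+|z^j_t|^2\big),\qquad\frac{\|\mathcal GX\mathcal G\|_F}{\|\mathcal G\|_F^2}\le2\eta\|X\|+\max_{j,l}|(z^j)^TXy^l|.$$
Under $\mathbf H_{3.4}$, Lemma A.3(i) therefore gives $\iota(G)=o(N_n^2)$.

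For Theorem 3.1(a), take $X=(\partial_i\Gamma)L$. Lemma A.3(iii) gives $\|GF_iG\|_F=o(N_n^2)$, and then (A.2) gives $\mathbf H_{2.3}$. The conclusions follow from Lemma A.2 and Theorem 2.1. For the $t$-ratio, pass to subsequences along which $D_n^{-1}v/|D_n^{-1}v|$ converges, and condition on $J$ in the limit.

In Theorem 3.2, $\mathbf H_{3.1}$ and $\mathbf H_{3.2}$ are immediate. Assumption $\mathbf H_{3.3}$ holds with $m_1=1$, because $y=\mathcal Ay+\theta F_1y$. If $\theta^0\ne0$, then $X=\Gamma L/\theta_n$, so $z^TXy=z^Ty/\theta_n+o(1)$. This tends to zero by Lemma A.3(ii) alone. If $\theta^0=0$, then $\|\mathcal G\|$ is bounded and eventually there are no large indices. We conclude as before. ∎

*Proof of the last claim in Remark 3.1.* Take $\theta_n=\theta^0$ and let $S(n)=\max_\omega\|\mathcal G\|_F^2$. Since $\int\log\|\Phi_{k,0}\|\,d\mu\ge k\lambda_1=0$, Jensen's inequality gives $S(n)\ge n^2/2$. So $S(2n)\ge3S(n)$ for infinitely many $n$.

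For such $n$, take sample size $2n$ and a maximizing phase. The lower left quarter of $\mathcal G$ has rank at most $d$ and carries at least a third of $\|\mathcal G\|_F^2$. Hence $\|G\|\ge cN_{2n}$, and $\|K_1\|\ge c$ by $\mathbf H_{3.3}$(i). In the Gaussian case, $|K_1\epsilon|^2$ is a weighted sum of independent $\chi^2_1$ variables whose largest weight stays away from zero. Its limit points are therefore not constant. Lemma A.1 covers the general case. ∎

### A.5 Proof of Theorem 3.1(b)

*The critical mode.* By (A.4), ${\wedge^2}Y(T^t\omega)\to0$ and ${\wedge^2}Z(T^{-t}\omega)\to0$ almost everywhere as $t\to\infty$. By recurrence, and since $\operatorname{tr}(YZ)=1$, both $Y$ and $Z$ have rank one. Along almost every orbit we can thus choose signs so that
$$Y(T^t\omega)=y_ty_t^T,\qquad Z(T^t\omega)=z_tz_t^T,\qquad z_t^Ty_t=1,$$
and so that (3.2) holds on $\mathbb Z$. The pair $(y,z)$ is determined by $\omega$ up to one common sign. The ergodic theorem therefore applies to the quadratic expressions in $(y,z)$ used below.

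By (A.4) and (A.5),
$$\|\Phi_{t,s}-y_tz_s^T\|\le C\kappa^{t-s}|z_t||y_s|.$$
If $\nu_t=\nu(T^t\omega)$ with $\nu\in L^2(\mu)$, then for almost every $\omega$
$$\sum_{1\le s\le t\le n}\kappa^{t-s}\nu_t^2\nu_s^2\le C\max_{t\le n}\nu_t^2\sum_{s\le n}\nu_s^2=o(n^2).\tag{A.8}$$
So $\mathcal G$ differs from $(y_tz_s^T1_{s\le t})$ by $o(n)$ in Frobenius norm. It follows that $N_n\asymp n$ and $\iota(G)=o(n^2)$. By Lemmas A.1 and A.2, it suffices to find the limit of $\Delta_n^TJ_n^{-1}\Delta_n$ for Gaussian innovations. This quantity is unchanged if the fast coordinates are normalized by $n$ instead of $N_n$, which we now do.

Extend $\mathcal B$ and $\mathcal B^{-1}$ to $\mathbb Z$ and, for $i\le m_1$, put
$$u_{it}=\sum_{t'\le t}(\mathcal B^{-1})_{tt'}P^T(\partial_i\Gamma_{t'})y_{t'-1},\qquad v_s=\sum_{j=0}^q\mathcal B_{s+j,s}^TP^Tz_{s+j}.$$
We claim that
$$\|\Psi_i-(u_{it}v_s^T1_{s<t})\|_F=o(n).$$
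The term $\mathcal B^{-1}\tilde F_i$ has Frobenius norm $O(\sqrt n)$. In the other term of $\Psi_i$, replace $\mathcal G$ by $(y_tz_s^T1_{s\le t})$. The resulting $(t,s)$ block differs from $u_{it}v_s^T1_{s<t}$ only through terms with $t'\le s+q$. By $\mathbf H_{3.1}$, their sum has norm at most $C\kappa^{(t-s)/2}\nu_t\nu_s$, where
$$\nu_t=\sum_{k\ge0}\kappa^{k/2}|y_{t-k-1}|+\sum_{j=0}^q|z_{t+j}|.$$
So (A.8) proves the claim.

Let $U_{ij}$ and $\sigma^2$ be the ergodic means of $u_{it}^Tu_{jt}$ and $|v_t|^2$. By stationarity, the mean of $v_t^Tu_{it}$ equals that of $z_t^TP(\mathcal Bu_i)_t=z_t^T(\partial_i\Gamma_t)y_{t-1}$, which is $\ell_i$. Let $(W_0,W_1)$ be a Brownian motion in $\mathbb R\times\mathbb R^{m_1}$ with covariance
$$\begin{pmatrix}\sigma^2&\ell^T\\\ell&U\end{pmatrix}.$$

*The fast coordinates.* Divide $\{1,\dots,n\}$ into $k$ intervals of nearly equal length. Let $K_i^{(k)}$ have blocks $n^{-1}u_{it}v_s^T$ when $s$ lies in an earlier interval than $t$, and zero blocks otherwise. Then $\limsup_n\|K_i-K_i^{(k)}\|_F^2\le C/k$.

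With $K_i^{(k)}$ in place of $K_i$, the fast parts of $\Delta_n$ and $J_n$ are functions of the sums of $n^{-1/2}v_t^T\epsilon_t$ and $n^{-1/2}u_{it}^T\epsilon_t$ over the intervals. These sums converge jointly to the increments of $(W_0,W_1)$. Letting $n\to\infty$ and then $k\to\infty$, and using (2.1), we obtain the limits $\int W_0\,dW_1$ and $U\int W_0^2$. If $m_1\ge1$, then $J_n^{-1}=O_P(1)$ forces $\sigma>0$ and $U>0$.

*The slow coordinates.* For fixed $k$, let $\Pi$ be the orthogonal projection onto the span of the coefficient vectors of those sums. Its rank is bounded, while $\|K_j\|\to0$ for $j>m_1$. So replacing $\epsilon$ by $(I-\Pi)\epsilon$ changes the slow parts of $\Delta_n$ and $J_n$ by $o_P(1)$. Also
$$(K_i^{(k)}\epsilon)^TK_j\epsilon=(K_i^{(k)}\epsilon)^T\Pi K_j\epsilon=o_P(1).$$
Since $\Pi\epsilon$ and $(I-\Pi)\epsilon$ are independent, the fast and slow parts are asymptotically independent, and $J_n$ is asymptotically block diagonal. Theorem 2.1 applies to the slow matrices, which contribute $\chi^2_{m-m_1}$. Thus
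$$LR_n\xrightarrow{L}\frac{|\int W_0\,U^{-1/2}dW_1|^2}{\int W_0^2}+\chi^2_{m-m_1}.$$
Rotate $U^{-1/2}W_1$ so that only its first coordinate is correlated with $W_0$. The correlation is
$$\rho=(\ell^TU^{-1}\ell)^{1/2}/\sigma.\tag{A.9}$$
Conditioning on $W_0$ gives (3.5). If $m_1=0$, only the slow part is present, and we set $\rho=0$. ∎

### A.6 Proof of Theorem 3.3

Suppose that there is a unit root. For $d=1$ the conclusion follows from (3.4), so let $d\ge2$. Let $\lambda(\eta)$ be the top exponent of $\Gamma(\cdot+\mathrm i\eta)$. This function is convex and even, and $\lambda(0)=0$.

We use two results of Avila, Jitomirskaya & Sadel (2014, Theorems 1.2–1.4). First, $\lambda$ is affine on some interval $[0,\eta_0]$. Second, when $\lambda_1>\lambda_2$, $\Gamma$ is dominated if and only if $\lambda$ is affine near $0$. So it suffices to prove that $\limsup_{\eta\downarrow0}\lambda(\eta)/\eta\le0$.

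With $y_t,z_t$ as in A.5 and $\kappa$ as in (A.4), define Hermitian norms on $\mathbb C^d$ by
$$|w|_t^2=|z_t^Tw|^2+\sum_{k\ge0}\kappa^{-k}\big|({\wedge^2}\Phi_{t+k,t})(y_t\wedge w)\big|^2.$$
The norm $|\cdot|_t$ depends only on $T^t\omega$. Put $\nu_t=|y_t|+|z_t|\ge2$. Since $|w-(z_t^Tw)y_t|\le|z_t||y_t\wedge w|$, we have
$$|w|\le\nu_t|w|_t,\qquad|w|_t\le C\nu_t|w|.\tag{A.10}$$

Regard $\Gamma_t$ as a map from $|\cdot|_{t-1}$ to $|\cdot|_t$. It preserves the first term of the squared norm and multiplies the second by at most $\kappa$. Its largest singular value is therefore $1$, and is simple, with singular vectors $y_{t-1}$ and $y_t$.

Let $s_\eta(T^t\omega)$ be the norm of $\Gamma(T^t\omega+\mathrm i\eta)$ between the same spaces. Simplicity of the singular value gives
$$\partial_\eta s_\eta\big|_{\eta=0}=\operatorname{Re}\big(\mathrm i\,z_t^T\Gamma'(T^t\omega)y_{t-1}\big)=0.$$
By (A.10), $\eta^{-1}\log s_\eta\le C\nu_t\nu_{t-1}$, which is integrable. Again by (A.10), and because $\log\nu_t$ is integrable, $\lambda(\eta)\le\int\log s_\eta\,d\mu$. Fatou's lemma now gives $\limsup_{\eta\downarrow0}\lambda(\eta)/\eta\le0$.

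Conversely, suppose that $\Gamma$ is dominated. The splitting is real by uniqueness, and analytic by Theorem 6.1 of the same paper. Let $u$ be a unit vector in the dominant line, and let $w$ annihilate the complement, with $w^Tu=1$. For $d=1$, take $u=w=1$. Then
$$\Gamma\,(u\circ T^{-1})=\pm a\,u,\qquad\Gamma^Tw=\pm a\,(w\circ T^{-1}),$$
where $a>0$ is analytic and $\int\log a\,d\mu=0$. For Diophantine $\alpha$, Fourier series give a continuous $f>0$ with $a=f/(f\circ T^{-1})$. Then $Y=f^2uu^T$ and $Z=f^{-2}ww^T$ form a unit root. ∎

## Appendix B Assumptions checking

In all three examples $\mathbf H_{3.1}$ and $\mathbf H_{3.2}$ are immediate. We begin with two general facts.

*No explosion.* Let $a\not\equiv0$ be analytic and $\alpha$ irrational. By Avila, Jitomirskaya & Marx (2017, Theorem 2.3), there are $C$ and integers $q_l\to\infty$ such that, for all $\omega$,
$$\prod_{j=0}^{q_l-1}|a(\omega+j\alpha)|\le C\exp\Big(q_l\int\log|a|\,d\mu\Big).$$
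If the integral is at most zero, scalar solutions of (3.2) satisfy $|y_t|\le C|y_{t-q_l}|$ and $|z_t|\le C|z_{t+q_l}|$. Square-summable solutions therefore vanish, as they also do when $a\equiv0$. This is $\mathbf H_{3.4}$. For a triangular $\Gamma$ with such diagonal entries, apply the argument to one component after another.

*Fast parameters.* Let $T$ be minimal. Let $f_\delta(\omega)$ be jointly continuous, possibly vector-valued, and not identically zero in $\omega$ for any unit $\delta$. By compactness there are $k$ and $c$ such that any $k$ consecutive dates include a date $s$ with $|f_\delta(T^s\omega)|\ge c$. Propagating forward from such a date gives, for bounded $a_t$ and scalar $y$ vanishing at $t\le0$,
$$\sum_{t\le n}y_t^2\le C\sum_{t\le n}(y_t-a_ty_{t-1})^2+C\sum_{t<n}|f_\delta(T^t\omega)|^2y_{t-1}^2.\tag{B.1}$$

### B.1 Example 1

Jensen's formula gives $\lambda_1=\log(R/2)$ if $|\theta_1|\le R$, and
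$$\lambda_1=\log\frac{|\theta_1|+(\theta_1^2-R^2)^{1/2}}2$$
otherwise. This yields the stated boundary. By (B.1), $\mathbf H_{3.3}$ holds with all parameters fast. Assumptions $\mathbf H_{3.4}$ and $\mathbf H_{3.5}$ hold whenever $\lambda_1\le0$.

On the cylinder $a$ has a zero, so (3.4) excludes a unit root. On the caps it has none, and Theorem 3.3 provides a unit root. There $\sum_i\theta_i^0\ell_i=\int\operatorname{tr}(YZ)\,d\mu=1$, so $\rho>0$.

For (4.1), put $p_t=\sum_{j=1}^t\log|2\sin2\pi j\alpha|$, so that
$$N_n^2=\sum_{1\le s\le t\le n}e^{2(p_t-p_s)}.$$
Let $V$ be the integral in (4.1). Borda (2021, Theorem 10) proves that $\max_{t\le n}p_t$ and $-\min_{t\le n}p_t$ are both asymptotic, in measure, to $(12V/\pi^2)\log n\log\log n$. This gives the upper bound in (4.1).

For the lower bound, fix $\eta\in(0,1)$. Take $s$ minimizing $p_s$ over $s\le n^{1-\eta}$, and $t$ maximizing $p_t$ over $t\le n$. The same theorem shows that $t>n^{1-\eta}$ outside a set of $\alpha$ whose measure tends to zero. Then $\log N_n\ge p_t-p_s$, and we let $\eta\to0$.

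### B.2 Example 2

The numbers $1$, $2499^{-1/2}$ and $2399^{-1/2}$ are rationally independent. So $T$ is a minimal, uniquely ergodic rotation of the two-torus. The exponents are $\log(|\theta_1|/2)$ and $\log(|\theta_3|/2)$, which gives $\mathbf H_{3.5}$. Assumption $\mathbf H_{3.4}$ was proved above. The open square is covered by Remark 3.1. Write $s_t$ and $s'_t$ for the two sines, with arbitrary phases.

*The edges $|\theta_1|=2$, $|\theta_3|<2$.* Stability of the second diagonal entry forces $Y_{22}=0$. A unit root would then make $(Y_{11},Z_{11})$ a scalar unit root for $\theta_1s_t$, contrary to (3.4).

The second component of any $y$ has norm at most $C|\mathcal Ay|$, uniformly near $\theta^0$. Hence $\theta_2$ and $\theta_3$ are slow, and (B.1) shows that $\theta_1$ is fast.

*The edges $|\theta_3|=2$, $|\theta_1|<2$.* Now $Z_{11}=0$, and $(Y_{22},Z_{22})$ would be a scalar unit root for $\theta_3s'_t$, which is again impossible.

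All three parameters are fast. Indeed, $w=F_\delta y$ satisfies $w_{t,2}=\delta_3s'_ty_{t-1,2}$ and
$$w_{t+1,1}-\theta_1s_{t+1}w_{t,1}=\{(\delta_1\theta_2-\delta_2\theta_1)s_{t+1}+\delta_2\theta_3s'_t\}\,y_{t-1,2}+O(|(\mathcal Ay)_t|).$$
Since $\theta_2\theta_3\ne0$, the two multipliers of $y_{t-1,2}$ both vanish identically only when $\delta=0$. So (B.1) bounds the second component of $y$ by $C(|\mathcal Ay|+|w|)$. The first component is a stable filter of the second and of $\mathcal Ay$. This proves $\mathbf H_{3.3}$.

### B.3 Example 3

The top exponent of $A$ is at least $\log b>0$ (Herman, 1983), and $\det A=1$. Hence $\lambda_1=0>\lambda_2$ at $\theta^0$. By Johnson (1986), $A$ is dominated if and only if $c$ lies outside the spectrum.

If $c$ is in the spectrum, Theorem 3.3 excludes a unit root and Theorem 3.2 applies. Otherwise, Theorem 3.3 provides a unit root and Theorem 3.1(b) applies. In that case $\theta^0\ell_1=1$, so $\rho>0$.
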